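# Causal Effects in Sparse Random Networks with Positive Binary Contagion of Any Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** When binary outcomes are strongly contagious, one intervention can tip a whole population, and it is not clear that average causal effects have large-population limits. We study auto-logistic outcomes with nonnegative contagion of any strength, main effects and spillover of either sign, Bernoulli interventions, and latent-trait random graphs with bounded expected degrees. For every intercept outside a closed set of Lebesgue measure zero, we prove that the ego, alter, and total effects converge. We express the limits through a fixed point of belief propagation and the resolvent of an explicit operator. The exceptional intercepts are tipping points: if main effects are positive and spillover is nonnegative, they are exactly the intercepts near which the total effect is unbounded. At all other intercepts, the average effect on distant units decays exponentially with distance in the large-population limit, and a Horvitz–Thompson estimator with slowly growing neighborhoods is consistent for the total effect.

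*Keywords:* Belief Propagation, Interference, Markov Random Field, Phase Transition, Spillover

## 1 Introduction

Suppose that a health department mails vaccination reminders ($X_i\in\{0,1\}$) to a population of $N$ people and records who gets vaccinated ($Y_i\in\{0,1\}$). A reminder may persuade its recipient (main effect), may be shown to friends (spillover), and may start a chain of imitation (contagion). If imitation is strong, the population can have a low-uptake state and a high-uptake state, and one reminder may occasionally decide between them. Such an event changes of order $N$ outcomes, so it matters even if its probability is of order $1/N$. It is therefore unclear whether the average effect of a reminder has a limit, and whether an experiment can measure it.

The theory closest to this question restricts the strength of contagion. Bhadra and Schweinberger (2025) derive closed-form causal effects when conditional means are linear, and point out that unrestricted contagion violates the neighborhood exposure assumptions of design-based estimators. For nonlinear Markov random fields, Tchetgen Tchetgen et al. (2021) evaluate causal effects by simulation. Bhattacharya and Sen (2024) give algorithms with guarantees for weak interactions of mean-field or Gaussian type. Leung (2022) develops inference under the assumption that interference decays with distance.

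### 1.1 Contributions

Following Hu et al. (2022) and Bhadra and Schweinberger (2025), we consider the ego and alter effects

$$\tau_{E,N}=\frac1N\sum_{i}\mathbb E\big[Y_i(x_i=1;X_{-i})-Y_i(x_i=0;X_{-i})\big],$$

$$\tau_{A,N}=\frac1N\sum_{i}\sum_{j\ne i}\mathbb E\big[Y_j(x_i=1;X_{-i})-Y_j(x_i=0;X_{-i})\big],$$

and the total effect $\tau_{T,N}=\tau_{E,N}+\tau_{A,N}$. Throughout, outcomes are auto-logistic with nonnegative contagion, interventions are Bernoulli, and the graph is a sparse latent-trait random graph. In this setting, with no bound on the strength of contagion, we obtain the following results.

1. The three effects converge to closed-form limits for all intercepts outside a closed null set of tipping points. For positive main effects and nonnegative spillover, the total effect is unbounded near every tipping point (Section 2).
2. Away from tipping points, the summed effect on all units beyond distance $r$ is exponentially small in $r$, on average and as $N\to\infty$ (Section 2). Tipping points are absent under weak contagion and can be present under strong contagion (Section 3).
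3. Away from tipping points, the total effect can be estimated consistently from one experiment without fitting an outcome model (Section 4).

### 1.2 Notation

The potential outcomes under $x\in\{0,1\}^N$ are $Y(x)\in\{0,1\}^N$, and $Y=Y(X)$ is observed. The symmetric indicators $Z_{ij}$ record connections, $Z_{ii}=0$, and $\operatorname{dist}$ is graph distance. We identify $m\in[0,1]$ with the Bernoulli law $m(1)=m$, $m(0)=1-m$. Spaces of probability measures carry a metric for weak convergence, and $\|\cdot\|$ is the supremum norm or its operator norm.

## 2 Closed-Form Expressions for Causal Effects

We use two conditions.

**Condition 1.** The traits $\Xi_1,\dots,\Xi_N$ are i.i.d. in a compact metric space. Given the traits, the $Z_{ij}$ ($i<j$) are independent Bernoulli$(B(\Xi_i,\Xi_j)/N)$, where $B\ge0$ is symmetric and continuous. The $X_i$ are i.i.d. Bernoulli$(\pi)$, $0<\pi<1$, and independent of traits, connections, and potential outcomes.

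Condition 1 covers stochastic block models, degree-corrected block models, and random dot product graphs with bounded expected degrees.

**Condition 2.** For every $x$,

$$\operatorname{logit}\mathbb P\big(Y_i(x)=1\mid Y_{-i}(x),\Xi,Z\big)=\alpha+a_i+\beta_ix_i+\sum_jZ_{ij}\big(\omega_{ij}+\gamma_{ij}x_j+\delta_{ij}Y_j(x)\big).$$

Here $a_i,\beta_i$ are fixed continuous functions of $\Xi_i$, and $\omega_{ij},\gamma_{ij},\delta_{ij}$ are fixed continuous functions of $(\Xi_i,\Xi_j)$, with $\delta_{ij}=\delta_{ji}\ge0$.

The parameters $\beta$, $\gamma$, and $\delta$ represent the main effect, spillover, and contagion. Spillover acts through the number of treated neighbors, and $\omega$ allows the contagion term to be centered. We regard the effects as functions of the common intercept $\alpha\in\mathbb R$.

Call $t_i=(\Xi_i,X_i)$ the *type* of unit $i$. Let $\mathcal S$ be the space of types and $q$ the law of $t_i$, and read $B$ as a function of types. Given types and connections, $Y$ has the law

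$$\frac1{\mathcal Z}\prod_ie^{h_{t_i}y_i}\prod_{i<j:\,Z_{ij}=1}\psi_{t_it_j}(y_i,y_j),\tag{1}$$

with *fields* $h_{t_i}=\alpha+a_i+\beta_iX_i$ and

$$\log\psi_{t_it_j}(y,y')=(\omega_{ij}+\gamma_{ij}X_j)\,y+(\omega_{ji}+\gamma_{ji}X_i)\,y'+\delta_{ij}\,yy'.$$

The limits are built from a single unit and its neighbors. Let $\mathcal E=\mathcal S\times[0,1]$. For a type $s$ and a finite collection $\zeta$ of points $(t_k,m_k)\in\mathcal E$, put

$$W_s^y(\zeta)=e^{h_sy}\prod_k\sum_{y'\in\{0,1\}}\psi_{st_k}(y,y')\,m_k(y'),\qquad W_s=W_s^0+W_s^1,\qquad M_s=W_s^1/W_s.$$

Thus $M_s(\zeta)$ is the mean outcome of a unit whose neighbors would, without it, have independent outcomes with means $m_k$.

Given a probability measure $\nu$ on $\mathcal E$, draw $s=(\Xi,X)$ from $q$, and then a Poisson process $\Pi$ on $\mathcal E$ with intensity $B(s,t)\,\nu(dt,dm)$. Let $\mathcal R_\alpha\nu$ be the law of $(s,M_s(\Pi))$. Define the Bethe functional

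$$\mathcal B_\alpha(\nu)=\mathbb E\log W_s(\Pi)-\frac12\iint B(t,t')\log\Big(\sum_{y,y'}\psi_{tt'}(y,y')\,m(y)\,m'(y')\Big)\nu(dt,dm)\,\nu(dt',dm').$$

Both $\mathcal R_\alpha\nu$ and $\mathcal B_\alpha(\nu)$ are continuous in $(\alpha,\nu)$. By Schauder's theorem and compactness,

$$\Phi(\alpha)=\max\{\mathcal B_\alpha(\nu):\ \mathcal R_\alpha\nu=\nu\}\tag{2}$$

is attained, and $\Phi$ is upper semicontinuous.

Suppose that (2) has a unique maximizer $\nu$. Write $\Pi^{t,m}$ for $\Pi$ with the point $(t,m)$ added. For continuous $u:\mathcal E\to\mathbb R$, define

$$
\begin{aligned}
\mathcal Au(t,m)&=\mathbb E\Big[B(s,t)\;u\big(s,M_s(\Pi^{t,m})\big)\;\partial_mM_s(\Pi^{t,m})\Big],\\
\Gamma(t,m)&=\mathbb E\Big[B(s,t)\;\partial_m\log\frac{W_{(\Xi,1)}(\Pi^{t,m})}{W_{(\Xi,0)}(\Pi^{t,m})}\Big],\\
b(u)&=\int m(1-m)\,u(t,m)\,\nu(dt,dm).
\end{aligned}
$$

The positive operator $\mathcal A$ describes how a small change passes across one connection. Let $\varrho$ be its spectral radius on $C(\mathcal E)$.

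We call $\alpha$ **regular** if (2) has a unique maximizer and $\varrho<1$. Otherwise, $\alpha$ is a **tipping point**.

**Theorem 1.** Assume Conditions 1 and 2.

1. The tipping points form a closed set of Lebesgue measure zero.
2. At every regular $\alpha$, the effects $\tau_{E,N}$, $\tau_{A,N}$, $\tau_{T,N}$ converge to
$$\tau_E=\mathbb E\big[M_{(\Xi,1)}(\Pi)-M_{(\Xi,0)}(\Pi)\big],\qquad\tau_A=b\big((I-\mathcal A)^{-1}\Gamma\big),\qquad\tau_T=\tau_E+\tau_A.$$
In addition, $N^{-1}\,\mathbb E\operatorname{Var}(\sum_iY_i\mid\Xi,X,Z)\to b((I-\mathcal A)^{-1}1)$. All convergences are uniform on compact sets of regular intercepts.
3. If $\beta>0$ and $\gamma\ge0$ everywhere, then for every tipping point $\alpha$ there are $\alpha_N\to\alpha$ with $\tau_{T,N}(\alpha_N)\to\infty$.

The resolvent $(I-\mathcal A)^{-1}$ takes the place of the matrix inverse in the linear theory of Bhadra and Schweinberger (2025). The linear theory needs a condition on contagion to make that inverse exist. Here the fixed point selected by (2) has $\varrho<1$ for almost every intercept, however strong contagion is.

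The next theorem shows how far effects travel. Let $\mu_j(x)=\mathbb E[Y_j(x)\mid\Xi,Z]$.

**Theorem 2.** Assume Conditions 1 and 2, let $\alpha$ be regular, and let $\varrho<\rho<1$. There is a constant $C$ such that, for all $r\ge1$,

$$\limsup_{N\to\infty}\ \frac1N\,\mathbb E\sum_{i,j:\ \operatorname{dist}(i,j)>r}\big|\mu_j(x_i=1;X_{-i})-\mu_j(x_i=0;X_{-i})\big|\le C\rho^{\,r}.$$

Model (1) is a ferromagnetic Ising model whose random fields may have both signs. For a uniform field, Dembo and Montanari (2010) and Dommers et al. (2010) obtain the limiting free energy and susceptibility, and Coja-Oghlan et al. (2026) study fluctuations. The correlation inequalities behind the first two papers need fields of one sign. With mixed signs, Helmuth et al. (2021) treat strong fields, and Montanari and Ren (2026) treat the free energy under a spectral condition. The recursion $\mathcal R_\alpha$ and its linearization are familiar from the nonrigorous cavity method (Mézard and Parisi, 2001; Morone et al., 2014). To our knowledge, Theorems 1 and 2 are the first results of their kind for mixed signs and arbitrary strength.

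The proof first identifies $\Phi$ as the limit of $N^{-1}\mathbb E\log\mathcal Z$. This step combines an inequality of Ruozzi (2012) with the cavity arguments of Aizenman et al. (2003) and Coja-Oghlan and Perkins (2018). It uses positive correlations in the manner of Krzakala et al. (2010) and Chatterjee (2015).

That limit does not determine the limit of $\tau_{T,N}$, because the total effect is a second derivative of the free energy and is sensitive to rare events. The main step is Lemma 3, which linearizes the effect of adding one unit with an error that is small *relative to the unknown size of the response*. It yields a self-bounding recursion, in the spirit of Talagrand (2011), which rules out contributions from rare cascades.

## 3 Examples

### 3.1 Weak Contagion

Let $\bar B=\sup_s\int B(s,t)\,q(dt)$ bound the expected degrees, and let $\vartheta=\tanh(\max\delta/4)$.

**Proposition 1.** Under Conditions 1 and 2, if $\bar B\vartheta<1$, then every intercept is regular and $\varrho\le\bar B\vartheta$.

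In this regime, $\mathcal R_\alpha$ has one fixed point, so the maximization in (2) is unnecessary.

### 3.2 Strong Contagion

Consider an Erdős–Rényi graph, so that all units have the same trait and $B\equiv\lambda$. Center contagion by taking $\omega=-\delta/2$.

**Proposition 2.** Fix $\lambda\ge3$ and $a,\beta,\gamma,\pi$. For all sufficiently large $\delta$, there is an intercept at which $\Phi$ is not differentiable. This intercept is a tipping point.

The derivative $\Phi'$ is the limiting mean outcome, so the mean outcome jumps at this intercept. The exceptional set in Theorem 1 is therefore not an artifact of the proof. Theorems 1 and 2 nevertheless apply at almost every intercept on both sides of the jump.

## 4 Statistical Implications of Contagion

Contagion makes every outcome depend on all interventions in its connected component, so neighborhood exposure fails at every fixed radius. Theorem 2 bounds the consequences. Consider the estimator of Hu et al. (2022), applied to neighborhoods of radius $r$:

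$$\widehat\tau_r=\frac1N\sum_jY_jV_j,\qquad V_j=\sum_{i:\ \operatorname{dist}(i,j)\le r}\frac{X_i-\pi}{\pi(1-\pi)}.$$

It requires neither the traits nor any parameter of the outcome model.

**Corollary 1.** Under the assumptions of Theorem 2, there is a constant $C$ such that $\limsup_N\mathbb E|\widehat\tau_r-\tau_T|\le C\rho^{\,r}$ for all $r\ge1$. Consequently, $\widehat\tau_{r_N}\to\tau_T$ in $L^1$ if $r_N\to\infty$ slowly enough.

We do not obtain a rate in $N$, and the permissible growth of $r_N$ may depend on the model. The results do not cover negative contagion or growing expected degrees.

## Supplementary Materials

The supplement, which follows the references, proves all statements.

## References

- Aizenman, M., Sims, R., and Starr, S. L. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68, 214403.
- Bhadra, S. and Schweinberger, M. (2025). Causal inference in connected populations with contagion. arXiv:2504.06108.
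- Bhattacharya, S. and Sen, S. (2024). Causal effect estimation under network interference with mean-field methods. arXiv:2407.19613.
- Bollobás, B., Janson, S., and Riordan, O. (2007). The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31, 3–122.
- Chatterjee, S. (2015). Absence of replica symmetry breaking in the random field Ising model. *Comm. Math. Phys.* 337, 93–102.
- Coja-Oghlan, A., Kaaser, D., Rolvien, M., Zakharov, P., and Zampetakis, K. (2026). Fluctuations of the Ising free energy on Erdős–Rényi graphs. arXiv:2601.08590.
- Coja-Oghlan, A. and Perkins, W. (2018). Belief propagation on replica symmetric random factor graph models. *Ann. Inst. Henri Poincaré D* 5, 211–249.
- Dembo, A. and Montanari, A. (2010). Ising models on locally tree-like graphs. *Ann. Appl. Probab.* 20, 565–592.
- Dommers, S., Giardinà, C., and van der Hofstad, R. (2010). Ising models on power-law random graphs. *J. Stat. Phys.* 141, 638–660.
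- Fortuin, C. M., Kasteleyn, P. W., and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 89–103.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.
- Helmuth, T., Lee, H., Perkins, W., Ravichandran, M., and Wu, Q. (2021). Approximation algorithms for the random-field Ising model. arXiv:2108.11889.
- Hu, Y., Li, S., and Wager, S. (2022). Average direct and indirect causal effects under interference. *Biometrika* 109, 1165–1172.
- Krzakala, F., Ricci-Tersenghi, F., and Zdeborová, L. (2010). Elusive spin-glass phase in the random field Ising model. *Phys. Rev. Lett.* 104, 207208.
- Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90, 267–293.
- Mézard, M. and Parisi, G. (2001). The Bethe lattice spin glass revisited. *Eur. Phys. J. B* 20, 217–233.
- Montanari, A. and Ren, M. (2026). Free energy of Ising models under a spectral condition. arXiv:2608.06500.
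- Morone, F., Parisi, G., and Ricci-Tersenghi, F. (2014). Large deviations of correlation functions in random magnets. *Phys. Rev. B* 89, 214202.
- Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119–128.
- Ruozzi, N. (2012). The Bethe partition function of log-supermodular graphical models. arXiv:1202.6035.
- Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Vol. I. Springer.
- Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Ann. Probab.* 8, 814–827.
- Tchetgen Tchetgen, E. J., Fulcher, I. R., and Shpitser, I. (2021). Auto-g-computation of causal effects on a network. *J. Amer. Statist. Assoc.* 116, 833–844.
- Weller, A. and Jebara, T. (2013). Bethe bounds and approximating the global optimum. arXiv:1301.0015.

---

# Supplement

Let $G_{n,N}$ consist of the first $n\le N$ units with their types and connections. Give these units the outcome law (1) on $G_{n,N}$, with normalizing constant $\mathcal Z_{n,N}$. The symbols $\langle\cdot\rangle$ and $\operatorname{Cov}$ refer to this law, conditionally on $G_{n,N}$. Put

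$$S=\sum_iY_i,\qquad\mu_i=\langle Y_i\rangle,\qquad\chi_i=\operatorname{Cov}(Y_i,S)=\partial_\alpha\mu_i,\qquad\chi=\frac1n\sum_i\chi_i\le n.$$

Let $\nu_n$ be the empirical law of the points $(t_i,\mu_i)$. Define

$$\kappa_n(u)=\mathbb E\Big[\frac1n\sum_i\chi_i\,u(t_i,\mu_i)\Big],\qquad\bar\chi_n=\kappa_n(1).$$

Their dependence on $N$ and $\alpha$ is suppressed. Constants $C$ may depend on the model and on a bounded range of intercepts.

A sequence $(\alpha_N,n)$ is *admissible at* $\alpha$ if $\alpha_N\to\alpha$ and $N-\sqrt N\le n\le N$. Along such a sequence, the model on $G_{n,N}$ has intercept $\alpha_N$. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-o(1/N)$. We use five basic facts.

**(a) Positive correlations.** Since $\delta\ge0$, nondecreasing functions of $Y$ have nonnegative covariance, whatever the fields (Fortuin et al., 1971). In particular, each $\mu_i$ is nondecreasing in each field.

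Suppose that flipping $y_i$ changes $f$ by at most $L_i$ and $g$ by at most $L_i'$. Then $\sum L_iY_i\pm f$ and $\sum L_i'Y_i\pm g$ are nondecreasing, which gives the inequality of Newman (1980):

$$|\operatorname{Cov}(f,g)|\le\sum_{i,j}L_iL'_j\operatorname{Cov}(Y_i,Y_j).\tag{S.1}$$

By induction, indicators $f_k$ depending on the outcomes in sets $A_k$ satisfy

$$\Big|\Big\langle\prod_kf_k\Big\rangle-\prod_k\langle f_k\rangle\Big|\le\sum_{k<l}\ \sum_{i\in A_k,\,j\in A_l}\operatorname{Cov}(Y_i,Y_j).\tag{S.2}$$

For two independent uniformly chosen units, the average covariance is $\chi/n$.

**(b) Two bounds.** For large $N$,

$$\int_{\mathbb R}\bar\chi_n\,d\alpha=1,\qquad\bar\chi_{n-1}\le C\bar\chi_n.\tag{S.3}$$

The first holds because each $\mu_i$ increases from 0 to 1. The second holds because unit $n$ is isolated with conditional probability bounded away from zero.

**(c) Adding a unit.** Add unit $o=n+1$, with type $s$ and neighbors $v=(v_1,\dots,v_d)$. Given $G_{n,N}$ and $s$, a specified set of $d$ neighbors has probability at most $(C/N)^d$. For fixed $d$, this probability equals

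$$(1+o(1))\exp\Big(-\sum_iB(s,t_i)/N\Big)\prod_k\frac{B(s,t_{v_k})}N,\tag{S.4}$$

uniformly. So if $n/N\to1$, the points $(t_{v_k},\mu_{v_k})$ are asymptotically Poisson with intensity $B(s,t)\,\nu_n(dt,dm)$.

Let $p_v$ be the probability vector of $(Y_{v_1},\dots,Y_{v_d})$ before $o$ is added, and let $p_v^\otimes$ be the product of its marginals. Put $w_s^y(z)=e^{h_sy}\prod_k\psi_{st_{v_k}}(y,z_k)$ and $w_s=w_s^0+w_s^1$. Then

$$\frac{\mathcal Z_{n+1,N}}{\mathcal Z_{n,N}}=p_v\cdot w_s,\qquad\mu_o=\frac{p_v\cdot w_s^1}{p_v\cdot w_s}.\tag{S.5}$$

Replacing $p_v$ by $p_v^\otimes$ turns these ratios into $W_s$ and $M_s$. Since $C^{-d-1}\le w_s\le C^{d+1}$, inequality (S.1) shows that adding $o$ changes $\mu_j$ by at most

$$C^{d+1}\sum_k\operatorname{Cov}(Y_j,Y_{v_k}).\tag{S.6}$$

**(d) Concentration.** Suppose that a statistic of $G_{n,N}$ changes by at most a constant when one connection is toggled or the type of an isolated unit is changed. Then, for each $\varepsilon>0$, it is w.o.p. within $\varepsilon N$ of its mean.

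Indeed, given the types, the martingale that reveals the connections has bounded increments and total conditional variance $O(N)$, so the inequality of Freedman (1975) applies. The conditional mean given the types has bounded differences, because one can delete the connections of a unit, change its type, and redraw them. Both deviations therefore have exponentially small probability. One such statistic is $\log\mathcal Z_{n,N}$.

**(e) Neighborhoods.** The $r$-neighborhood of a unit consists of the connections with an endpoint at distance less than $r$, together with the types of the units involved. Its size has bounded moments of all orders. If $n/N\to1$, the usual exploration coupling (Bollobás et al., 2007) shows that its law converges in total variation to that of the first $r$ generations of a random tree $T$. The root of $T$ has type law $q$, and the children of a vertex of type $s$ form a Poisson process with intensity $B(s,t)\,q(dt)$.

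A *local function* is a bounded measurable function of the $r$-neighborhood that vanishes when the neighborhood has more than $L$ units, for some $r$ and $L$. Toggling a connection changes a local function at only boundedly many units. The reason is that each such unit is joined to the connection by a path of length less than $r$ along which degrees are at most $L$. Thus (d) applies to sums of local functions.

Lemmas 1–4 are stated and proved in Section S5.

## S1 Proof of Theorem 1

**The response recursion.** Let $\Phi$ be differentiable at $\alpha$. By Lemma 2, problem (2) has a unique maximizer $\nu$. Take an admissible sequence with $n<N$, and add a unit $o$. Differentiating (S.5) gives

$$\chi_o=\mu_o(1-\mu_o)+\nabla_p\mu_o\cdot\partial_\alpha p_v.$$

Multiply by $u(s,\mu_o)$ and take expectations. By exchangeability, the left side becomes $\kappa_{n+1}(u)$.

By Lemma 2, (S.2), and $\mathcal R_\alpha\nu=\nu$, the first term converges to $b(u)$. To the second term, apply Lemma 3 with $g=u(s,\mu_o)\nabla_p\mu_o$, for which $\hat g=\mathcal Au$. This gives

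$$\kappa_{n+1}(u)=b(u)+\kappa_n(\mathcal Au)+o(1+\bar\chi_n).$$

Iterate a fixed number $k$ of times and use (S.3):

$$\kappa_n(u)=\sum_{j<k}b(\mathcal A^ju)+\kappa_{n-k}(\mathcal A^ku)+o(1+\bar\chi_n).\tag{S.7}$$

The error is uniform over $N-\sqrt N+k\le n\le N$, because the admissible sequence was arbitrary. Taking $u=1$ and dropping the nonnegative middle term yields

$$\liminf_N\bar\chi_N\ge\sum_{j\ge0}b(\mathcal A^j1).\tag{S.8}$$

By Lemma 4, the right side is finite exactly when $\varrho<1$.

*Proof of Theorem 1.2.* Let $\alpha$ be regular and $\alpha_N\to\alpha$. By Lemma 2, $\Phi$ is differentiable at $\alpha$. Choose $k$ with $\|\mathcal A^k1\|\le1/4$. For large $N$, equation (S.7) gives

$$\bar\chi_n\le C+\tfrac12\bar\chi_{n-k}\qquad(N-\sqrt N+k\le n\le N).$$

Iterating $\lfloor\sqrt N/(2k)\rfloor$ times and using $\bar\chi_n\le N$ shows that $\bar\chi_n$ is bounded for $n=N-O(1)$. Now let $N\to\infty$ and then $k\to\infty$ in (S.7):

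$$\kappa_n(u)\to b\big((I-\mathcal A)^{-1}u\big)\qquad(n=N-O(1)).\tag{S.9}$$

With $u=1$, this is the assertion about the variance.

Next take $n=N-1$. The neighbors of $o$ do not depend on its intervention. Let $s_x=(\Xi_o,x)$, and let $\mu_o^x$ be the mean of $o$ when it has type $s_x$. By Condition 1, Lemma 2, and (S.2),

$$\tau_{E,N}=\mathbb E[\mu_o^1-\mu_o^0]\to\tau_E.$$

The sum of all mean outcomes is $\partial_\alpha\log\mathcal Z$. Hence (S.5) gives

$$\tau_{T,N}=\mathbb E\,\partial_\alpha\log\frac{p_v\cdot w_{s_1}}{p_v\cdot w_{s_0}}=\tau_{E,N}+\mathbb E[g\cdot\partial_\alpha p_v],\qquad g=\frac{w_{s_1}}{p_v\cdot w_{s_1}}-\frac{w_{s_0}}{p_v\cdot w_{s_0}}.$$

For this $g$, Lemma 3 applies with $\hat g=\Gamma$. Equation (S.9) then shows that $\tau_{A,N}\to b((I-\mathcal A)^{-1}\Gamma)$.

These limits hold along every sequence $\alpha_N\to\alpha$. Together with openness of the regular set, proved next, this gives uniform convergence on its compact subsets. ∎

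*Proof of Theorem 1.1.* By (S.3) and Fatou's lemma, $\liminf_N\bar\chi_N$ is finite for almost every $\alpha$. By Lemma 1, $\Phi$ is convex, so it is differentiable outside a countable set. Inequality (S.8) now shows that almost every $\alpha$ is regular.

Let $\alpha$ be regular. Since (S.9) holds along all $\alpha_N\to\alpha$, there is an open interval around $\alpha$ on which $\bar\chi_N\le C$ for all large $N$. The function $\bar\chi_N$ is the second derivative of $N^{-1}\mathbb E\log\mathcal Z_{N,N}$, so $\Phi$ has a Lipschitz derivative on this interval. By (S.8), every point of the interval is regular. ∎

*Proof of Theorem 1.3.* Changing $x_i$ from 0 to 1 raises the field of $i$ by $\beta_i$ and does not lower the effective field of any neighbor. Start from the realized $X$ and change only the field of $i$, by $+\beta_i$ if $X_i=0$ and by $-\beta_i$ if $X_i=1$. By monotonicity,

$$\sum_j\big[\mu_j(x_i=1;X_{-i})-\mu_j(x_i=0;X_{-i})\big]\ge\frac{|e^{\pm\beta_i}-1|\,\chi_i}{\langle e^{\pm\beta_iY_i}\rangle}\ge(1-e^{-\beta_i})\,\chi_i.$$

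By compactness, $\tau_{T,N}\ge c\bar\chi_N$ for some $c>0$.

If $\Phi$ is differentiable at the tipping point, then $\varrho\ge1$, and (S.8) gives $\bar\chi_N(\alpha)\to\infty$. Otherwise $\Phi'$ has a jump $\Delta>0$, and convexity gives

$$\liminf_N\int_{\alpha-\varepsilon}^{\alpha+\varepsilon}\bar\chi_N\ge\Delta\qquad\text{for every }\varepsilon>0.$$

A diagonal argument provides $\alpha_N\to\alpha$ with $\bar\chi_N(\alpha_N)\to\infty$. ∎

## S2 Proof of Theorem 2

Let $\chi_i^r=\sum_{j:\operatorname{dist}(i,j)\le r}\operatorname{Cov}(Y_i,Y_j)$, and define $\kappa_n^r$ as $\kappa_n$ with $\chi_i^r$ in place of $\chi_i$. We claim that

$$\kappa_n^r(u)\to\sum_{k=0}^rb(\mathcal A^ku)\qquad(n=N-O(1)).\tag{S.10}$$

The case $r=0$ follows from Lemma 2.

For the induction step, add a unit $o$. Let $A_k$ be the set of units within distance $r-1$ of $v_k$ in $G_{n,N}$, and let $A=\bigcup_kA_k$. Differentiate (S.5) with respect to a common shift of the fields in $A\cup\{o\}$:

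$$\chi_o^r=\mu_o(1-\mu_o)+\nabla_p\mu_o\cdot\operatorname{Cov}\Big(\mathbb 1\{Y_v=\cdot\},\sum_{j\in A}Y_j\Big).$$

The sets $A_k$ are disjoint with probability tending to one. Moreover, for $k\ne l$,

$$\sum_{i\in A_k,\,j\in A_l}\operatorname{Cov}(Y_i,Y_j)\to0\quad\text{in probability}.$$

To see this, restrict the sum to units whose own $(r-1)$-neighborhoods have at most $L$ units. The restricted sum has mean $O(L^2\bar\chi_n/n)$. By (e), the restriction is vacuous with probability close to one when $L$ is large.

By (S.2), the covariance in the formula for $\chi_o^r$ is therefore $\sum_k\chi_{v_k}^{r-1}\partial_kp_v^\otimes+o_P(1)$, where $\partial_k$ differentiates in the $k$-th marginal mean. All terms are dominated by $C^{d+1}(1+\sum_k|A_k|)$, which is bounded in $L^2$. Using (S.4) and $\nu_n\to\nu$, we obtain

$$\kappa^r_{n+1}(u)=b(u)+\kappa_n^{r-1}(\mathcal Au)+o(1).$$

This proves (S.10). Subtracting it from (S.9) gives

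$$\frac1n\,\mathbb E\sum_{\operatorname{dist}(i,j)>r}\operatorname{Cov}(Y_i,Y_j)\to\sum_{k>r}b(\mathcal A^k1)\le C\rho^{\,r}.\tag{S.11}$$

Finally, take $n=N-1$. A unit at distance greater than $r$ from $o$ is at distance greater than $r-1$ from every $v_k$ in $G_{n,N}$. Apply (S.6) for both values of $x_o$, sum over these units, and average over $v$ using (c). The result is at most a constant times the left side of (S.11) at radius $r-1$. Exchangeability completes the proof. ∎

## S3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We can write

$$\operatorname{logit}M_s(\zeta)=h_s+\sum_kF_{st_k}(\operatorname{logit}m_k),$$

where $F_{st}$ is uniformly bounded. Its derivative is a difference of two logistic functions with arguments $\delta$ apart, so $0\le F'_{st}\le\vartheta$.

Given two fixed points, let $D(s)$ be the Wasserstein-1 distance between their conditional laws of $\operatorname{logit}m$ given type $s$. This function is essentially bounded. Coupling the Poisson processes gives $D(s)\le\vartheta\int B(s,t)D(t)\,q(dt)$, so $D=0$ almost everywhere.

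Also, $m(1-m)\partial_mM_s=M_s(1-M_s)F'_{st}$. It follows that

$$\|m(1-m)\mathcal Au\|\le\bar B\vartheta\,\|m(1-m)u\|.$$

Hence $b(\mathcal A^k1)\le(\bar B\vartheta)^k/4$, and Lemma 4 gives $\varrho\le\bar B\vartheta$. ∎

*Proof of Proposition 2.* Suppose that $\Phi$ is differentiable everywhere. Then $\Phi'$ is continuous, and by Lemma 2 it tends to 0 and 1 as $\alpha\to\mp\infty$. Choose $\alpha$ with $\Phi'(\alpha)=1/2$. By Lemma 2, $S/N\to1/2$ in probability.

A set containing between $0.49N$ and $0.51N$ units has, in expectation, at least $0.749N$ connections to its complement. Since $0.749>\log2$, a Chernoff bound and a union bound provide $c>0$ such that, with probability tending to one, every such set has at least $cN$ such connections.

With $\omega=-\delta/2$, each connection with unequal outcomes contributes the factor $e^{-\delta/2}$ to (1). Compare a configuration having $0.49N\le S\le0.51N$ with the heavier of the two constant configurations. With probability tending to one, the ratio of their weights is at most $e^{C'N-c\delta N/2}$, where $C'$ does not depend on $\alpha$ or $\delta$. Summing over at most $2^N$ configurations contradicts $S/N\to1/2$ when $\delta$ is large.

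By Lemma 2, a point of nondifferentiability is a tipping point. ∎

## S4 Proof of Corollary 1

Condition 1 gives

$$\mathbb E\widehat\tau_r=\frac1N\,\mathbb E\sum_{\operatorname{dist}(i,j)\le r}\big[\mu_j(x_i=1;X_{-i})-\mu_j(x_i=0;X_{-i})\big].$$

By Theorems 1 and 2, $\limsup_N|\mathbb E\widehat\tau_r-\tau_T|\le C\rho^r$. It remains to show that $\mathbb E|\widehat\tau_r-\mathbb E\widehat\tau_r|\to0$ for fixed $r$.

Replace $V_j$ by zero when the $r$-neighborhood of $j$ has more than $L$ units. By (e), the resulting $L^1$ error is uniformly small for large $L$. The truncated estimator has conditional variance $O(L^2\chi/N)$ by (S.1), so each $Y_j$ may be replaced by $\mu_j$. By Lemma 2(iii), the $\mu_j$ may be replaced by a local function at an arbitrarily small cost. The remaining statistic concentrates by (d) and (e).

The last assertion follows by a diagonal argument. ∎

## S5 Statements and Proofs of Lemmas 1–4

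**Lemma 1.** For every $\alpha$, $N^{-1}\mathbb E\log\mathcal Z_{N,N}\to\Phi(\alpha)$. In particular, $\Phi$ is convex.

*Proof of the upper bound.* Write $f_N=\mathbb E\log\mathcal Z_{N,N}$ and $n=N-1$. First fix an intercept and a subsequence along which $\bar\chi_n/N\to0$.

Remove units 1 and 2 from $G_{n,N}$, and let $\nu'$ be the empirical law for the remaining graph. By (S.3), the average covariance in that graph also tends to zero. By (S.2), (S.4), and (S.5), the points $(t_1,\mu_1)$ and $(t_2,\mu_2)$ are, given that graph, asymptotically independent draws from $\mathcal R_\alpha\nu'$. By (S.6), the distance between $\nu'$ and $\nu_n$ tends to zero in probability.

Thus, for continuous $u$,

$$\mathbb E\prod_{i=1}^2\big[u(t_i,\mu_i)-(\mathcal R_\alpha\nu_n)(u)\big]\to0.$$

By exchangeability, $\mathbb E[\nu_n(u)-(\mathcal R_\alpha\nu_n)(u)]^2\to0$. Every distributional limit of $\nu_n$ is therefore almost surely a fixed point.

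Now build both $G_{N,N}$ and $G_{N-1,N-1}$ from $G_{n,N}$. The first is obtained by adding a unit. The second is obtained by adding each absent connection with probability $(1+O(1/N))B(t_i,t_j)/N^2$, so the added connections are asymptotically Poisson with intensity $\frac12B\,\nu_n\otimes\nu_n$. By (S.2), the outcomes at their endpoints are asymptotically independent.

In both constructions, $\log\mathcal Z$ changes by at most $C$ times one plus the number of added connections. Hence $f_N-f_{N-1}$ is bounded, and along our subsequence

$$f_N-f_{N-1}=\mathbb E\,\mathcal B_\alpha(\nu_n)+o(1)\le\Phi(\alpha)+o(1).$$

By (S.3), every subsequence has a further subsequence along which $\bar\chi_n/N\to0$ at almost every intercept. For $I=[\alpha,\alpha+\varepsilon]$, Fatou's lemma gives

$$\limsup_N\int_I(f_N-f_{N-1})\le\int_I\Phi.$$

Average over $N$ and use that $f_N$ is nondecreasing in the intercept. This gives $\limsup f_N(\alpha)/N\le\sup_I\Phi$. Upper semicontinuity of $\Phi$ finishes the upper bound.

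*Proof of the lower bound.* Let $H$ denote entropy, and put

$$J_{st}(x,x')=\max_P\big\{\mathbb E_P\log\psi_{st}+H(P)\big\}-H(x)-H(x'),$$

where $P$ ranges over laws on $\{0,1\}^2$ with means $x,x'$. The theorem of Ruozzi (2012) states that, for $\delta\ge0$, arbitrary fields, and every $m\in[0,1]^n$,

$$\log\mathcal Z_{n,N}\ge\mathcal G_n(m):=\sum_i\big[h_{t_i}m_i+H(m_i)\big]+\sum_{i<j}Z_{ij}J_{t_it_j}(m_i,m_j).\tag{S.12}$$

The function $J$ is continuous. It is also supermodular in $(x,x')$, as noted by Weller and Jebara (2013). Indeed, Legendre duality gives $\partial_x\partial_{x'}J=\Sigma_{12}/\det\Sigma\ge0$ in the interior, where $\Sigma$ is the covariance matrix of the maximizing $P$.

Let $T,T'$ be independent copies of the tree in (e), with root types $s,s'$. Let $T\oplus T'$ be obtained by attaching $T'$ as a child of the root of $T$. The Mecke formula for the subtrees $T_k$ of the root reads

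$$\mathbb E\sum_kf(T\setminus T_k,T_k)=\mathbb E\big[B(s,s')f(T,T')\big].\tag{S.13}$$

In particular, almost sure properties of $T$ hold for $T\oplus T'$ on $\{B(s,s')>0\}$. For a measurable $[0,1]$-valued function $Q$ of trees, define

$$\mathcal G(Q)=\mathbb E\big[h_sQ(T)+H(Q(T))\big]+\tfrac12\mathbb E\big[B(s,s')J_{ss'}\big(Q(T\oplus T'),Q(T'\oplus T)\big)\big].$$

Martingale convergence and truncation give local functions $Q'$ for which $\mathbb E|Q'-Q|$ and $|\mathcal G(Q')-\mathcal G(Q)|$ are arbitrarily small. Let $\hat m_i$ be $Q'$ evaluated on the neighborhood of $i$, and zero if this neighborhood is not a tree. By (e) and (S.13), $\mathbb E\,\mathcal G_n(\hat m)/n\to\mathcal G(Q')$. Therefore (S.12) gives

$$\liminf_Nf_N/N\ge\mathcal G(Q)\qquad\text{for every }Q.\tag{S.14}$$

Now let $\nu$ be any fixed point. Give the vertices in generation $r$ of $T$ independent values, drawn from the conditional laws of $\nu$ given their types. Propagate these values to the root using $M$. The conditional law of the root value given $T$ is a martingale in $r$, because $\mathcal R_\alpha\nu=\nu$. It converges almost surely to a law $\Lambda(T)$.

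If $m\sim\Lambda(T)$, then $(s,m)\sim\nu$. By continuity, $\Lambda(T)$ is the law of $M_s$ applied to independent values with laws $\Lambda(T_k)$.

Given $T,T'$, draw $m\sim\Lambda(T)$ and $m'\sim\Lambda(T')$ independently. Let $x,x'$ be the two means of the law proportional to $\psi_{ss'}(y,y')m(y)m'(y')$. The recursion for $\Lambda$ gives $x\sim\Lambda(T\oplus T')$ and $x'\sim\Lambda(T'\oplus T)$.

Write each log normalizing constant as mean log weight plus entropy. For one connection and for a unit with its neighbors, this gives

$$
\begin{aligned}
\log\sum_{y,y'}\psi_{ss'}(y,y')m(y)m'(y')&=J_{ss'}(x,x')-\mathrm{KL}(x\|m)-\mathrm{KL}(x'\|m'),\\
\log W_s(\zeta)&=h_sM_s+H(M_s)+\sum_k\big[J_{st_k}(M_s,x_k')-\mathrm{KL}(x_k'\|m_k)\big].
\end{aligned}
$$

Here KL is relative entropy, and $x_k'$ is the mean of neighbor $k$ after the unit is attached. By the Mecke formula and symmetry, the KL terms cancel in $\mathcal B_\alpha$:

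$$\mathcal B_\alpha(\nu)=\mathbb E[h_sm+H(m)]+\tfrac12\mathbb E\big[B(s,s')J_{ss'}(x,x')\big].$$

Let $Q_z(T)$ be the $z$-quantile of $\Lambda(T)$. Among all couplings of two laws, the quantile coupling maximizes the mean of a continuous supermodular function (Tchen, 1980). Applying this conditionally on $T,T'$ gives

$$\mathcal B_\alpha(\nu)\le\int_0^1\mathcal G(Q_z)\,dz.\tag{S.15}$$

Inequalities (S.14) and (S.15) prove the lower bound. ∎

**Lemma 2.** The function $\Phi$ is differentiable at $\alpha$ if and only if (2) has a unique maximizer $\nu$. In that case, $\Phi'(\alpha)=\int m\,d\nu$. Moreover, for every admissible sequence and every $\eta>0$, there are $\theta>0$ and a local function $\hat m$ such that, w.o.p.:

- (i) $\log\langle\exp(\theta\sum_iu_i(Y_i-\mu_i))\rangle\le\eta\theta n$ for all $u\in[-1,1]^n$, and $\max_i\chi_i\le3\eta n$;
- (ii) $\nu_n$ is within distance $\eta$ of $\nu$;
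- (iii) $n^{-1}\sum_i|\mu_i-\hat m_i|\le3\eta$.

*Proof.* Let $\Phi$ be differentiable at $\alpha$. Along an admissible sequence, Lemma 1 and (d) show that $n^{-1}\log\mathcal Z_{n,N}(\alpha_N+c)$ is w.o.p. arbitrarily close to $\Phi(\alpha+c)$, for each fixed $c$. Use this for $c=\pm\theta,\pm2\theta$, with $\theta$ small. Convexity gives, w.o.p.,

$$\sum_i\big[\mu_i(\alpha_N+\theta)-\mu_i(\alpha_N-\theta)\big]\le\eta n.$$

If every field is changed by at most $\theta$, monotonicity keeps $\mu_i$ between these two values. Integrating the derivative of the log moment generating function proves the first part of (i). Markov's inequality then gives

$$\Big\langle\mathbb 1\Big\{\Big|\sum_iu_i(Y_i-\mu_i)\Big|>2\eta n\Big\}\Big\rangle\le2e^{-\eta\theta n}.\tag{S.16}$$

Thus $\chi_i\le\operatorname{Cov}(S,S)^{1/2}\le3\eta n$ for large $n$.

Let $\nu$ be any maximizer. By (S.14), (S.15), and Lemma 1, $\mathcal G(Q_z)=\Phi(\alpha)$ for almost every $z$. Fix such a $z$, and choose a local approximation $Q'$ with

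$$\mathbb E|Q'-Q_z|\le\eta,\qquad\mathcal G(Q')\ge\Phi(\alpha)-\eta\theta.$$

Define $\hat m$ from $Q'$ as before. Toggling a connection changes boundedly many $\hat m_i$, all at units of bounded degree, so (d) applies to $\mathcal G_n(\hat m)$. Hence $\mathcal G_n(\hat m)\ge\log\mathcal Z_{n,N}-2\eta\theta n$ w.o.p.

Apply (S.12) with the fields $h_{t_i}+\theta u_i$, and use (i):

$$\log\mathcal Z_{n,N}+\theta\sum_iu_i\mu_i+\eta\theta n\ \ge\ \mathcal G_n(\hat m)+\theta\sum_iu_i\hat m_i.$$

Choosing $u_i=\operatorname{sign}(\hat m_i-\mu_i)$ proves (iii).

Applying (iii) to two such values $z,z'$ gives $\mathbb E|Q_z-Q_{z'}|\le8\eta$ for every $\eta$. So $\Lambda(T)$ is almost surely a point mass, and $(s,Q_z(T))\sim\nu$.

For a Lipschitz function $u$, the average of $u(t_i,\hat m_i)$ concentrates by (d) and (e). Together with (iii), applied with smaller $\eta$, this proves (ii). Since (ii) holds for every maximizer, the maximizer is unique. Convergence of derivatives of convex functions gives $\Phi'(\alpha)=\int m\,d\nu$.

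Conversely, suppose that the maximizer at $\alpha$ is unique. Approach $\alpha$ from either side through differentiability points. By continuity, every limit of the corresponding maximizers is a maximizer at $\alpha$. Both one-sided derivatives therefore equal $\int m\,d\nu$. ∎

**Lemma 3.** Let $\Phi$ be differentiable at $\alpha$, and add a unit along an admissible sequence with $n<N$. For each $d$, let $g\in\mathbb R^{\{0,1\}^d}$ be a continuous function of the intercept, the types $s,t_{v_1},\dots,t_{v_d}$, and a probability vector $p$. Assume that $g$ respects relabelings of the neighbors and has entries bounded by $C^{d+1}$. Then

$$\mathbb E\big[g(p_v)\cdot\partial_\alpha p_v\big]=\kappa_n(\hat g)+o(1+\bar\chi_n),\qquad\hat g(t,m)=\mathbb E\big[B(s,t)\,g(p^\otimes)\cdot\partial_mp^\otimes\big],$$

where $p^\otimes$ is the product of the Bernoulli laws in $\Pi^{t,m}$.

*Proof.* Fix $\eta>0$ and work on the event of Lemma 2. For a fixed integer $k\ge2$ and $v\in\{1,\dots,n\}^k$, put $D_v(y)=\prod_{l=1}^k(y_{v_l}-\mu_{v_l})$. We first prove

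$$n^{-k}\sum_v|\operatorname{Cov}(D_v(Y),S)|\le2k\eta\chi+o(1).\tag{S.17}$$

Let $\epsilon_v$ be the sign of $\operatorname{Cov}(D_v(Y),S)$, and set $f=n^{-k}\sum_v\epsilon_vD_v$. The left side of (S.17) is $\operatorname{Cov}(f(Y),S)$.

Let $K$ be the set of $y\in[0,1]^n$ such that

$$\Big|\sum_{v_l=1}^n\epsilon_v(y_{v_l}-\mu_{v_l})\Big|\le2\eta n$$

for every position $l$ and every choice of the other $k-1$ indices. This set is convex. By (S.16), the conditional probability that $Y\notin K$ is at most $2kn^{k-1}e^{-\eta\theta n}$.

The derivative $\partial_if$ is a sum of $k$ terms, each obtained by fixing one index at $i$ and deleting its factor. Since $k\ge2$, another factor remains, and we can sum over its index first. This gives $|\partial_if|\le2k\eta/n$ on $K$.

By convexity, $f$ is $(2k\eta/n)$-Lipschitz on $K$ in the $\ell_1$ metric. Extend it from $K$ to a function $\tilde f:[0,1]^n\to[-1,1]$ with the same Lipschitz constant. By (S.1),

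$$|\operatorname{Cov}(\tilde f,S)|\le\frac{2k\eta}n\operatorname{Cov}(S,S)=2k\eta\chi.$$

Also, $|\operatorname{Cov}(f-\tilde f,S)|\le2n\langle\mathbb 1\{Y\notin K\}\rangle=o(1)$. This proves (S.17).

We turn to the assertion. By (S.1),

$$|\partial_\alpha p_v(z)|=|\operatorname{Cov}(\mathbb 1\{Y_v=z\},S)|\le\sum_l\chi_{v_l}.$$

Given $G_{n,N}$, the contribution of degree $d$ to either side is therefore at most $C^{d+1}\chi/d!$. Large degrees contribute an arbitrarily small multiple of $\chi$, so it suffices to treat each fixed $d$. The complement of the event of Lemma 2 contributes $O(N)\,o(1/N)=o(1)$. On the event itself, we make three replacements.

First, expand

$$\mathbb 1\{Y_v=z\}=\prod_l\big[\mu_{v_l}(z_l)+(2z_l-1)(Y_{v_l}-\mu_{v_l})\big]$$

and take the covariance with $S$. The linear terms give $\sum_l\chi_{v_l}\partial_lp_v^\otimes(z)$. By (S.17), the other terms have average absolute value at most $C_d\eta\chi+o(1)$. We may thus replace $\partial_\alpha p_v$ by $\sum_l\chi_{v_l}\partial_lp_v^\otimes$.

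Second, uniform continuity gives $\|g(p)-g(p')\|\le\varepsilon+C_\varepsilon\|p-p'\|$ for every $\varepsilon>0$. For $k\ne l$ and any $j$, the average of $\chi_{v_j}\operatorname{Cov}(Y_{v_k},Y_{v_l})$ over $v$ is at most $\chi\max_i\chi_i/n\le3\eta\chi$. By (S.2), replacing $g(p_v)$ by $g(p_v^\otimes)$ costs at most $C_d(\varepsilon+C_\varepsilon\eta)\chi$.

Third, replace the law of the neighbors by the Poisson expression in (S.4), allowing repeated indices. The relative error in (S.4) costs $o(\chi)$, and repeated indices cost $O(\chi/n)$.

What remains is the degree-$d$ part of

$$\frac1N\sum_i\chi_i\,\hat g_N(t_i,\mu_i),$$

where $\hat g_N$ is defined as $\hat g$, with $\alpha_N$ and $(n/N)\nu_n$ in place of $\alpha$ and $\nu$. By compactness and Lemma 2(ii), $\|\hat g_N-\hat g\|$ is arbitrarily small when $\eta$ is small and $N$ is large. Take expectations, and let $N\to\infty$, $\eta\to0$, and $\varepsilon\to0$ in this order. ∎

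**Lemma 4.** If (2) has a unique maximizer, then $\|\mathcal A^{k+1}\|\le C\,b(\mathcal A^k1)$ for all $k\ge0$, with $C$ independent of $k$. Consequently, $\sum_kb(\mathcal A^k1)<\infty$ if and only if $\varrho<1$.

*Proof.* We claim that $m\mapsto\mathcal A^k1(t,m)$ is a nonnegative mixture of functions $(c_0(1-m)+c_1m)^{-2}$ with $C^{-1}\le c_1/c_0\le C$. This is clear for $k=0$.

For the induction step, write $M_s(\Pi^{t,m})=e_1/(e_0+e_1)$, where

$$e_y(m)=W_s^y(\Pi)\big[(1-m)\psi_{st}(y,0)+m\psi_{st}(y,1)\big].$$

Direct calculation gives

$$\frac{\partial_mM_s}{(c_0(1-M_s)+c_1M_s)^2}=\frac{W_s^0(\Pi)\,W_s^1(\Pi)\,\big[\psi_{st}(1,1)\psi_{st}(0,0)-\psi_{st}(1,0)\psi_{st}(0,1)\big]}{(c_0e_0(m)+c_1e_1(m))^2}.$$

The numerator is nonnegative and does not depend on $m$. The expression squared in the denominator is affine in $m$. The ratio of its values at 1 and 0 lies between the two numbers $\psi_{st}(y,1)/\psi_{st}(y,0)$, $y\in\{0,1\}$, whatever $c_0$ and $c_1$ are. This proves the claim.

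It follows that $\sup_m\mathcal A^k1(t,m)\le C\inf_m\mathcal A^k1(t,m)$. Both $B$ and $\partial_mM_s$ are bounded. Also, $\mathbb E[M_s(1-M_s)\mid s]$ is bounded below, because $\Pi$ is empty with probability bounded below. Since $\mathcal A$ is positive,

$$\|\mathcal A^{k+1}\|=\|\mathcal A^{k+1}1\|\le C\int\sup_m\mathcal A^k1(s,m)\,q(ds)\le C'\,b(\mathcal A^k1).$$

If the series converges, then $\|\mathcal A^k\|\to0$, so $\varrho<1$. The converse follows from $b(\mathcal A^k1)\le\|\mathcal A^k\|$. ∎
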